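# A Short Proof of a Corrected Rate Region for the Cognitive Radio Channel With Common Message

Claude

*Autonomous unpublished manuscript*

*Abstract*—The rate region that Monemizadeh, Hodtani and Fehri stated for the discrete memoryless cognitive radio channel with common message (CRCC) is re-examined. Their main theorem is false as stated, since it sends two bits per use over a noiseless binary channel. We repair it by subtracting a mutual information from three of its sixteen bounds, and we show that none of these subtractions can be scaled down. Nine other bounds can be discarded. The corrected theorem holds when the primary input is generated from the primary sender's auxiliary variables, as in the original coding scheme. Its proof uses a codebook of independent coin tosses, the size of a type class, Chebyshev's inequality and a union bound.

## I. INTRODUCTION

In the interference channel (IC), two senders share a medium and each addresses its own receiver [2]. Giving them a common message yields the IC with common message (ICC) [3]. Revealing the first sender's message to the second yields the cognitive radio channel (CRC) [4]. The CRCC has both features. For this channel, [1, Theorem 1] states a region with sixteen inequalities, based on rate splitting [2], superposition and binning [5].

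That theorem cannot be proved at full strength, because it is false. We give a counterexample, prove a corrected theorem, and show that each correction is needed. We know of no earlier counterexample. The corrected region itself is essentially known: it has the form of a special case of the inner bound of Rini, Tuninetti and Devroye [6] (see Remark 3).

There are three established routes to regions of this kind. The first, used in [1] and [6], introduces binning rates, proves covering and packing estimates, and then eliminates those rates. It must also control the dependence between the selected codeword and the rest of the codebook, a difficulty treated in [7] and [8]. The second hashes all sequences and combines a uniformity estimate with Slepian–Wolf decoding, again with auxiliary rates [9], [10]. The third selects codewords through exponential random variables and rests on the Poisson matching lemma and its refinements [11], [12].

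Our proof takes from [9] and [10] the idea of writing rate bounds as differences of entropies. From [11] and [12] it takes the idea of attaching an independent random variable to every message–word pair. Here that variable is a coin, and the encoder stops at the first head, as in rejection sampling. Every coin that it passes over shows tails, so its selection cannot make a wrong codeword more likely. One count then covers all the errors of both receivers. No auxiliary rates are introduced, and no covering, packing, uniformity or matching lemma is invoked.

Section II fixes the model, Section III states the results, Section IV treats special cases, and Section V concludes. The whole achievability proof is in Appendix A.

## II. DEFINITIONS

All alphabets are finite, logarithms are binary, and boldface letters denote words of length $n$. Messages are independent and uniform.

*Definition 1 (CRCC):* The channel $\mathcal C$ is memoryless with law $p(y_1y_2|x_1x_2)$. It carries messages $(m_0,m_1,m_2)$ at rates $(R_0,R_1,R_2)$. Sender 1 knows $(m_0,m_1)$, sender 2 knows all three, and receiver $t$ decodes $(m_0,m_t)$.

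*Definition 2 (Modified CRCC):* The channel $\mathcal C_m$ has the same law. It carries $(n_0,n_1,l_1,n_2,l_2)$ at rates $(T_0,T_1,S_1,T_2,S_2)$. Sender 1 knows $(n_0,n_1,l_1)$, sender 2 knows all five, and receiver $t$ decodes $(n_0,n_1,n_2,l_t)$.

A rate tuple is *achievable* if, for every $\varepsilon>0$ and all large $n$, some code has average error probabilities at most $\varepsilon$ and each rate at least its target minus $\varepsilon$. Thus the achievable tuples form the closed capacity region. A code for $\mathcal C_m$ is also a code for $\mathcal C$ at the *associated triple* $(T_0,\,T_1+S_1,\,T_2+S_2)$.

## III. MAIN RESULTS

### A. The Stated Region and a Counterexample

Write $V=(W_0,W_1)$. Let $\mathcal P$ be the set of tuples $Z=(W_0W_1U_1W_2U_2X_1X_2Y_1Y_2)$ with a law of the form

$$p(vu_1w_2u_2)\,p(x_1|vu_1)\,p(x_2|vu_1w_2u_2x_1)\,p(y_1y_2|x_1x_2).\tag{1}$$

This includes the inputs $X_t=f_t(W_0,W_t,U_t)$ used by the encoders of [1]. The factorization displayed in [1, (1)] places no restriction on $X_1$, but one is needed. Otherwise the choice $Y_2=X_1=U_2$ would have sender 1 convey a message it does not know.

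Put

$$\begin{gathered}
\alpha=I(U_1;W_1|W_0),\qquad \beta=I(W_1;W_2|W_0),\qquad b=I(W_2;W_1U_1|W_0),\\
c=I(U_2;U_1W_1W_2|W_0),\qquad d=I(U_2;W_2|W_0)+I(W_1;W_2U_2|W_0).
\end{gathered}\tag{2}$$

Theorem 1 of [1] asserts that every nonnegative solution of the following system is achievable for $\mathcal C_m$:

$$\begin{aligned}
S_1&\le A_1=I(Y_1;U_1|W_0W_1W_2)+b\\
T_1&\le B_1=I(Y_1;W_1|W_0U_1W_2)+\alpha+b\\
T_2&\le C_1=I(Y_1;W_2|W_0W_1U_1)+\alpha\\
S_1+T_1&\le D_1=I(Y_1;U_1W_1|W_0W_2)+b\\
S_1+T_2&\le E_1=I(Y_1;U_1W_2|W_0W_1)\\
T_1+T_2&\le F_1=I(Y_1;W_1W_2|W_0U_1)+\alpha\\
S_1+T_1+T_2&\le G_1=I(Y_1;W_1U_1W_2|W_0)\\
T_0+S_1+T_1+T_2&\le H_1=I(Y_1;W_0W_1U_1W_2)\\[4pt]
S_2&\le A_2=I(Y_2;U_2|W_0W_1W_2)+d-c\\
T_2&\le B_2=I(Y_2;W_2|W_0W_1U_2)+d-b\\
T_1&\le C_2=I(Y_2;W_1|W_0W_2U_2)+d\\
S_2+T_2&\le D_2=I(Y_2;W_2U_2|W_0W_1)+d-b-c\\
S_2+T_1&\le E_2=I(Y_2;W_1U_2|W_0W_2)+d-c\\
T_1+T_2&\le F_2=I(Y_2;W_1W_2|W_0U_2)+d-b\\
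S_2+T_1+T_2&\le G_2=I(Y_2;W_1W_2U_2|W_0)+d-b-c\\
T_0+S_2+T_1+T_2&\le H_2=I(Y_2;W_0W_1W_2U_2)+d-b-c.
\end{aligned}\tag{3}$$

*Proposition 1:* For the binary channel $Y_1=Y_2=X_2$ and a suitable $Z\in\mathcal P$, system (3) has a nonnegative solution that is not achievable for $\mathcal C_m$. Its associated triple is not achievable for $\mathcal C$ either.

*Proof:* Let $Q,Q'$ be independent uniform bits. Take $W_1=Q$, $W_2=(Q,Q')$ and $X_2=Q'$, with $W_0,U_1,U_2,X_1$ constant. Then $\alpha=c=0$ and $b=d=1$, and all sixteen constants equal $1$. No inequality contains both $S_1$ and $S_2$, so $S_1=S_2=1$, $T_0=T_1=T_2=0$ is a solution. But both receivers see the same $n$ bits, so Fano's inequality gives $R_1+R_2\le1$. ∎

With all constants equal to $1$, the triple $(0,1,1)$ also satisfies the twenty-seven inequalities of [1, Theorem 2]. That region is therefore not achievable in general.

The faulty step can be seen in [1, (A-4)], which concerns the event that only $\mathbf u_2$ is wrong. Its exponent contains $d$, and hence $\beta$, the cost of $\mathbf w_1$ and $\mathbf w_2$ being jointly typical by chance. The encoder has already made the transmitted pair jointly typical, so this cost is not incurred.

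### B. A Corrected Achievable Rate Region for the CRCC

*Theorem 1:* Let $Z\in\mathcal P$. Every nonnegative quintuple satisfying

$$\begin{align}
S_1&\le A_1-\beta=I(U_1;W_2Y_1|V)\tag{4a}\\
T_2&\le C_1-\alpha=I(W_2;Y_1|VU_1)\tag{4b}\\
S_1+T_2&\le E_1=I(U_1W_2;Y_1|V)\tag{4c}\\
T_0+T_1+S_1+T_2&\le H_1=I(VU_1W_2;Y_1)\tag{4d}\\
S_2&\le A_2-\beta=I(U_2;Y_2|VW_2)-I(U_2;U_1|VW_2)\tag{4e}\\
S_2+T_2&\le D_2=I(W_2U_2;Y_2|V)-I(W_2U_2;U_1|V)\tag{4f}\\
T_0+T_1+S_2+T_2&\le H_2=I(VW_2U_2;Y_2)-I(W_2U_2;U_1|V)\tag{4g}
\end{align}$$

is achievable for $\mathcal C_m$. So is every point in the closure of the union of these regions over $\mathcal P$. If (4b) is omitted, the associated triple remains achievable for $\mathcal C$.

*Proof:* See Appendix A.

The equalities in (4) follow from the chain-rule identities $b=\beta+I(W_2;U_1|V)$ and $d-c=\beta-I(U_2;U_1|VW_2)$.

### C. Explicit Description in Terms of Rate Triples

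*Theorem 2:* Let $Z\in\mathcal P$ and $A_t'=A_t-\beta$. Every nonnegative triple satisfying

$$\begin{aligned}
R_2&\le\min\{D_2,\ A_2'+E_1\}\\
R_0+R_1&\le H_1\\
R_0+R_2&\le H_2\\
R_0+R_1+R_2&\le\min\{A_1'+H_2,\ A_2'+H_1,\ E_1+H_2\}\\
R_0+R_1+2R_2&\le A_2'+E_1+H_2
\end{aligned}\tag{5}$$

is achievable for $\mathcal C$.

*Proof:* See Appendix B.

These are eight of the inequalities of [1, Theorem 2], with $A_t'$ in place of $A_t$. They are numbered there (4-9), (4-11)–(4-13), (4-23)–(4-25) and (4-27).

### D. Necessity of the Corrections

*Theorem 3:* Fix $\lambda<1$. Keep all sixteen inequalities (3). Of the three subtractions in (4a), (4b) and (4e), make any two in full and only $\lambda$ times the third. Then, for some channel and some $Z\in\mathcal P$, the system has a nonnegative solution that is not achievable for $\mathcal C_m$. If the reduced subtraction is in (4a) or (4e), the associated triple is not achievable for $\mathcal C$ either.

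*Proof:* See Appendix C.

## IV. RAMIFICATIONS OF MAIN RESULTS

### A. Cases in Which the Original Statements Hold

*Remark 1:* Let $Z\in\mathcal P$. If $\alpha=\beta=0$, Theorem 1 proves the assertion of [1, Theorem 1] for $Z$ using only seven of its inequalities. If just $\beta=0$, the triples associated with (3) and the triples of [1, Theorem 2] are all achievable for $\mathcal C$.

### B. Interference and Compound Multiple Access Channels

*Remark 2:* In [1, Section IV], the distributions chosen for the IC, the ICC, the compound multiple access channel and the strong interference channel all have $\beta=0$. For inputs as in (1), the resulting rate triples are therefore achievable for $\mathcal C$. Our code uses the second sender's knowledge of the first message, so this does not reprove the coding theorems for non-cognitive senders.

### C. Cognitive Radio Channel Without Common Message

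*Remark 3:* In [6, Theorem V.1], where the users are numbered in the opposite order, take $U_{2pb}$ constant with zero rates. Identify $(U_{2c},X_2,U_{1c},U_{1pb})$ with our $(V,U_1,W_2,U_2)$, and choose the smallest binning rates allowed. This gives (4) for $U_1=X_1$, with $T_0+T_1$ as the primary public rate. The option of dropping (4b) appears in [6, Remark V.2].

*Remark 4:* Proposition 1 uses no common message. It therefore also refutes the CRC specialization in [1, Remark 4].

## V. CONCLUSION

The region stated in [1] is not achievable in general. For inputs of the form (1), it becomes achievable after three subtractions, none of which can be scaled down. The seven inequalities that remain are instances of one entropy condition, which a single count establishes.

## APPENDIX A
## PROOF OF THEOREM 1

Arrange the variables, messages and rates in four layers:

| Layer $i$ | 1 | 2 | 3 | 4 |
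|---|---|---|---|---|
| Variable $V_i$ | $V$ | $U_1$ | $W_2$ | $U_2$ |
| Message $\mu_i$ | $(n_0,n_1)$ | $l_1$ | $n_2$ | $l_2$ |
| Rate $r_i$ | $T_0+T_1$ | $S_1$ | $T_2$ | $S_2$ |

Receiver 1 wants the layers $J_1=\{1,2,3\}$, and receiver 2 wants $J_2=\{1,3,4\}$. Put $h_i=H(V_i|V_1\cdots V_{i-1})$, $V_K=(V_i)_{i\in K}$ and $r(K)=\sum_{i\in K}r_i$. By the chain rule, (4a)–(4g) are, in order, the inequalities

$$r(K)+H(V_K|V_{J_t\setminus K}Y_t)\le\sum_{i\in K}h_i\tag{6}$$

for the sets

$$t=1:\ K=\{2\},\{3\},\{2,3\},\{1,2,3\};\qquad t=2:\ K=\{4\},\{3,4\},\{1,3,4\}.\tag{7}$$

Fix $0<\eta<1$, and give each of the five messages $\lfloor2^{n(1-\eta)R}\rfloor$ values, where $R$ is its target rate.

**Types:** We use two standard facts [13, Ch. 2]. There are polynomially many types of length $n$. Also, if $(\mathbf s,\mathbf s')$ has joint type $P$, then the number of words having that joint type with $\mathbf s'$ is $2^{nH_P(S|S')+O(\log n)}$, uniformly in $P$.

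Choose types $P_n$ of length $n$ converging to $p=p(v_1v_2v_3v_4)$. Call $(\mathbf v_1,\dots,\mathbf v_i)$ *exact* if its type is the corresponding marginal of $P_n$. Every exact $(i-1)$-tuple has the same number $\nu_i=2^{nh_i+o(n)}\ge1$ of exact extensions.

Call $(\mathbf v_{J_t},\mathbf y_t)$ *typical* if each entry of its type is within $\|P_n-p\|_1+n^{-1/3}$ of $p(v_{J_t}y_t)$. By the two facts and the continuity of entropy, any given $(\mathbf v_{J_t\setminus K},\mathbf y_t)$ has at most $2^{nH(V_K|V_{J_t\setminus K}Y_t)+o(n)}$ typical completions.

**Codebook generation:** A *label* in layer $i$ is any pair $a_i=(\mu_i,\mathbf v_i)$ of a message and a word. For all values of their arguments, toss independent coins

$$\xi_1(a_1),\qquad\xi_2(a_1,a_2),\qquad\xi_3(a_1,a_3),\qquad\xi_4(a_1,a_3,a_4).$$

Each coin $\xi_i$ shows heads with probability $\theta_i=\min\{1,n/\nu_i\}$.

**Encoding and transmission:** For $i=1,2,3,4$ in turn, scan in lexicographic order the exact extensions $\mathbf v_i$ of the words already selected. Select the first label $a_i=(\mu_i,\mathbf v_i)$ whose coin $\xi_i$ shows heads, the other arguments being the labels already selected. Sender 1 can perform the first two scans, and sender 2 can perform all four.

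Draw $\mathbf x_1$ letter by letter from $p(x_1|v_1v_2)$, once for each $(\mu_1,\mu_2)$. Draw $\mathbf x_2$ likewise from $p(x_2|v_1v_2v_3v_4x_1)$, once for each message quadruple. These draws use fresh randomness and are part of the code. A sender whose scan finds no head transmits a fixed word.

**Decoding:** Receiver $t$ accepts a tuple $(a_i)_{i\in J_t}$ if its three coins show heads and its words are typical with $\mathbf y_t$. It outputs the messages of the first accepted tuple, or a default if there is none.

**Error probability analysis:** Fix the messages. Scan $i$ fails with probability $(1-\theta_i)^{\nu_i}\le e^{-n}$. Suppose that all scans succeed. Given the selected words, (1) shows that the letters of $\mathbf y_t$ are independent with law $p(y_t|v_1v_2v_3v_4)$. Each entry of the type of $(\mathbf v_{J_t},\mathbf y_t)$ then has mean within $\|P_n-p\|_1$ of its target and variance at most $1/n$. By Chebyshev's inequality, the selected tuple is accepted with probability $1-o(1)$.

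Now condition on the selected labels and on the channel outputs. Specifying the labels says exactly that the four selected coins show heads and that the coins passed over show tails. Given the labels, the outputs are independent of all coins. Hence *the coins remain independent, and every unselected coin in layer $i$ shows heads with probability $0$ or $\theta_i$.*

Consider any other tuple at receiver $t$. Let $K\subseteq J_t$ be the set of layers in which its coin is not the selected coin. From the arguments of the coins, $1\in K$ forces $K=J_t$, and for $t=2$, $3\in K$ forces $4\in K$. So $K$ is one of the sets (7). Outside $K$, the tuple has the selected labels.

If $r(K)=0$, such a tuple carries the correct messages and is harmless. If $r(K)>0$, the probability that some tuple with this $K$ is accepted is at most

$$\underbrace{2^{n(1-\eta)r(K)}}_{\text{messages}}\cdot\underbrace{2^{nH(V_K|V_{J_t\setminus K}Y_t)+o(n)}}_{\text{words}}\cdot\underbrace{\prod_{i\in K}\frac n{\nu_i}}_{\text{coins}}\ \le\ 2^{-n\eta r(K)+o(n)}\longrightarrow0,$$

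where the inequality is (6).

These bounds are uniform in the messages and in the conditioning. Hence some realization of the code has vanishing average error probability at both receivers. Letting $\eta\to0$ proves achievability for $\mathcal C_m$, and the achievable set is closed.

Finally, (4b) was used only for $t=1$ and $K=\{3\}$. Such tuples carry the correct $(n_0,n_1,l_1)$, which is all that receiver 1 needs in $\mathcal C$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Suppose first that $A_2'<0$. Replace $U_2$ by a constant, keeping the joint law of the other variables. The new tuple lies in $\mathcal P$. By the chain rule in (4e)–(4g), each of $A_2',D_2,H_2$ increases by $|A_2'|$, while $A_1',E_1,H_1$ do not change. So (5) still holds, and we may assume $A_2'\ge0$. Also $A_1',E_1\ge0$ by (4).

With $x^+=\max\{x,0\}$, set

$$S_1=(R_0+R_1+R_2-H_2)^+,\qquad T_2=(R_2-A_2')^+,$$

and let $T_0=R_0$, $T_1=R_1-S_1$ and $S_2=R_2-T_2$. These rates are nonnegative because $R_0+R_2\le H_2$ and $A_2'\ge0$.

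Conditions (4e) and (4g) hold by construction, and (4f) is $R_2\le D_2$. Conditions (4a), (4c) and (4d) read

$$S_1\le A_1',\qquad S_1+T_2\le E_1,\qquad R_0+R_1+T_2\le H_1.$$

Expanding the positive parts turns these into $A_1',E_1\ge0$ and the six inequalities of (5) not yet used. The last assertion of Theorem 1 completes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Take $W_0$ constant and $T_0=0$, so that the $G_t$ and $H_t$ inequalities coincide. Append the same independent string of $k$ uniform bits to each of $W_1,U_1,W_2,U_2$. The mutual informations in (3) that involve an output do not change. Each of $\alpha,\beta,b,c$ grows by $k$, and $d$ grows by $2k$.

The seven bounds (4) therefore stay fixed. Each of $B_1,D_1,F_1,B_2,C_2,E_2,F_2$ grows by at least $k$, and the partly corrected bound grows by $(1-\lambda)k$. Since $k$ is arbitrary, it suffices to find, for each of (4a), (4b) and (4e), a non-achievable point satisfying the other six inequalities of (4).

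In the examples below, $Q,Q'$ are independent uniform bits. Unspecified variables are constant before the string is appended, and unspecified rates are zero.

**Inequality (4a):** Let $X_2$ be a pair of bits and $Y_1=X_2$. Let $Y_2$ consist of an independent uniform index $\Theta\in\{1,2\}$ and the bit of $X_2$ in that position. Take $X_2=(Q,Q')$, $W_2=Q\oplus Q'$ and $U_2=Q$. The right sides of (4) are $(0,1,1,1,1,1,1)$, so $S_1=S_2=1$ violates only (4a).

For any code, let $\mathbf X'$ be the $n$ bits shown to receiver 2 and $\mathbf X''$ the $n$ hidden bits. Flipping every index exchanges them, so they have equal entropies given $(\boldsymbol\Theta,m_2)$. Together with $\boldsymbol\Theta$ they determine $\mathbf X_2$. For codes with vanishing error, Fano's inequality gives

$$2H(\mathbf X'|\boldsymbol\Theta,m_2)\ge H(\mathbf X_2|m_2)\ge nR_1-o(n)$$

and

$$nR_2-o(n)\le I(m_2;\mathbf X'|\boldsymbol\Theta)\le n-H(\mathbf X'|\boldsymbol\Theta,m_2).$$

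Thus $R_1+2R_2\le2$, which excludes $R_1=R_2=1$.

**Inequality (4b):** Let $Y_1=X_1$ and $Y_2=X_2$, with $X_1=U_1=Q$ and $X_2=W_2=Q'$. The right sides of (4) are $(1,0,1,1,0,1,1)$, so $T_2=1$ violates only (4b). In every code $\mathbf Y_1$ is independent of $n_2$, so this point is not achievable for $\mathcal C_m$.

**Inequality (4e):** Keep the same inputs and auxiliaries, but let $Y_1=X_1\oplus X_2$ and $Y_2=X_2$. The right sides of (4) are $(1,1,1,1,0,1,1)$, so $S_1=S_2=1$ violates only (4e). After decoding $(m_0,m_1)$, receiver 1 can compute $\mathbf X_1$, hence $\mathbf Y_2$, and so decode $m_2$. It observes only $n$ bits, so $R_1+R_2\le1$. ∎

## REFERENCES

[1] M. Monemizadeh, G. Abed Hodtani, and H. Fehri, "An achievable rate region for cognitive radio channel with common message," arXiv:1108.1933, 2011.

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, pp. 49–60, 1981.

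[3] J. Jiang, Y. Xin, and H. K. Garg, "Interference channels with common information," *IEEE Trans. Inf. Theory*, vol. 54, pp. 171–187, 2008.

[4] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1813–1827, 2006.

[5] S. Gel'fand and M. Pinsker, "Coding for channels with random parameters," *Probl. Contr. Inf. Theory*, vol. 9, pp. 19–31, 1980.

[6] S. Rini, D. Tuninetti, and N. Devroye, "New inner and outer bounds for the discrete memoryless cognitive interference channel and some capacity results," arXiv:1003.4328, 2010.

[7] P. Minero, S. H. Lim, and Y.-H. Kim, "Hybrid coding: An interface for joint source-channel coding and network communication," arXiv:1306.0530, 2013.

[8] S.-H. Lee and S.-Y. Chung, "A unified approach for network information theory," arXiv:1401.6023, 2014.

[9] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

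[10] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv:2206.00792, 2022.

[11] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[12] Y. Liu and C. T. Li, "One-shot coding over general noisy networks," arXiv:2402.06021, 2024.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
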